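# Vanishingly Smooth Fictitious Play, Cooperative Dynamics and Supermodular Games without Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a class of stochastic approximation processes whose mean field is cooperative, depends on time and becomes discontinuous in the limit, while the noise degenerates. Under a transversality condition, we prove that they converge almost surely to a vertex of the state space. It follows that, in every finite supermodular game with totally ordered action sets and no payoff ties, stochastic fictitious play with vanishing perturbations converges almost surely to a pure Nash equilibrium. Neither strict supermodularity nor irreducibility is required. Each player may have her own shock distribution, with a continuous positive density satisfying a mild tail condition, and her own cooling schedule, provided it is regular and no faster than $1/n$. The result covers exponential weights with learning rates of order $n^{-b}$, $0\le b<1$.

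**MSC2020 Subject classification:** 62L20, 91A26, 37C65, 60F15.

## 1 Introduction

Let $A=A^1\times\dots\times A^N$, where $A^i=\{1,\dots,m^i\}$, and let $\Delta$ be the set of probability measures on $A$. Each $k\in A^i$ has a *score* $v^i(k,\cdot):\Delta\to\mathbb R$. Starting from any $a_1\in A$, define

$$x_n=\frac1n\sum_{m=1}^n\delta_{a_m},\qquad a^i_{n+1}=\operatorname*{argmax}_{k\in A^i}\big(v^i(k,x_n)+\tau^i_n\,\varepsilon^i_{n+1}(k)\big),\tag{1}$$

where the largest maximizer is chosen if there are several. The *shocks* $\varepsilon^i_n\in\mathbb R^{A^i}$ and the deterministic *temperatures* $\tau^i_n>0$ are subject to the following standing assumption.

**Hypothesis 1.1**

(i) The shocks are independent over $i$ and $n$. For each $i$ they have a common density, which is continuous and positive. For $k\ne l$, the difference $\varepsilon^i_n(l)-\varepsilon^i_n(k)$ has a density $\varphi$ with $|s|\varphi(s)\to0$ as $|s|\to\infty$.

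(ii) For each $i$,
$$\tau^i_n\to0,\qquad \inf_n\, n\tau^i_n>0,\qquad \sup_n\, n\,|\log\tau^i_{n+1}-\log\tau^i_n|<\infty .$$

Shocks with independent Gumbel or Gaussian coordinates satisfy (i). The schedules $n^{-b}$, $0<b\le1$, and $1/\log(n+1)$ satisfy (ii).

If $\Pi_n(x)$ denotes the law of $a_{n+1}$ given $x_n=x$, then
$$x_{n+1}-x_n=\frac1{n+1}\big(\Pi_n(x_n)-x_n+U_{n+1}\big),$$
where $(U_n)$ is a martingale difference sequence. When the scores are expected payoffs in a game and the temperatures are held constant, this is the stochastic fictitious play of Fudenberg and Kreps (1993). Hofbauer and Sandholm (2002) showed that in strictly supermodular games its mean field is cooperative and irreducible in the sense of Hirsch (1985). Benaïm and Faure (2012) then proved that the process converges almost surely to an ordered arc of perturbed equilibria. Their main tool is a non convergence theorem for repulsive sets of a smooth flow, under uniformly nondegenerate noise.

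Perturbed equilibria are in general not Nash equilibria, and at constant temperature the players never stop making mistakes. To learn the game itself, they must let the temperature vanish. This also makes the rule free of regret, as Benaïm and Faure (2013) proved under a condition on the cooling rate, and it leads to the usual exponential weights and follow-the-perturbed-leader algorithms (Cesa-Bianchi and Lugosi, 2006).

Both the smoothness and the nondegeneracy are then lost. The limiting dynamics is a differential inclusion (Benaïm, Hofbauer and Sorin, 2005), and the noise is asymptotically negligible unless some player is nearly indifferent.

The earlier results closest to this regime are the following.

(a) In supermodular games, adaptive learning is asymptotically confined between the extreme equilibria (Milgrom and Roberts, 1990). Order alone does not exclude cycles between them; see Ghosh (2026) for periodic orbits of the best response dynamics with continuous actions.

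(b) Versions of unperturbed fictitious play converge under additional assumptions, such as diminishing returns or few actions (Krishna, 1992; Berger, 2007; see also Berger, 2009).

(c) Strict equilibria attract exponential weights locally (Cohen, Héliou and Mertikopoulos, 2016; Giannou, Vlatakis-Gkaragkounis and Mertikopoulos, 2021). For constant learning rates, d'Andrea, Gensbittel and Renault (2024) obtain global almost sure convergence in coordination games whose payoffs vanish off the diagonal.

This paper has two aims. The first is a convergence theorem for (1) when the scores are cooperative and satisfy a transversality condition (Theorem 4.1). The second is its application to games (Theorem 5.2):

*Under Hypothesis 1.1, in every finite supermodular game with totally ordered actions and no ties, the beliefs and the mixed actions converge almost surely to a pure Nash equilibrium.*

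This includes coordination on arbitrary directed networks and minimum effort games, with generic costs. Such games are usually not strictly supermodular. The theorem does not contain that of Benaïm and Faure (2012), which concerns constant temperatures and allows ties.

The proof uses no invariant manifold and no central limit theorem. Section 3 shows that, along a path which does not settle, a bounded number of well placed upward changes of action eventually moves $x_n$ by a fixed amount, however late the changes are made. Section 4 shows that such sensitivity contradicts Lévy's zero-one law. Comparing a trajectory with the time translates of another goes back to Hirsch (1985), and enlarging the translation step by step is in the spirit of the sliding method of Berestycki and Nirenberg (1991). Comparison arguments for urn processes go back to Hill, Lane and Sudderth (1980).

## 2 Setting, Notation and Hypotheses

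The set $A$ is ordered coordinatewise. A subset $E$ is an *upset* if $a\in E$ and $a'\ge a$ imply $a'\in E$. Let $\mathcal U$ be the family of upsets and $\nu=|\mathcal U|$. We write $y\preceq y'$ if $y(E)\le y'(E)$ for all $E\in\mathcal U$, and we set $\|y-y'\|=\max_{E\in\mathcal U}|y(E)-y'(E)|$.

A *comparison* is a triple $c=(i,k,l)$ with $k<l$ in $A^i$. Set
$$G_c(y)=v^i(l,y)-v^i(k,y),\qquad \xi_c(\varepsilon)=\varepsilon^i(l)-\varepsilon^i(k).$$

**Hypothesis 2.1** There exist $L,\kappa,\gamma,\rho>0$ with the following properties. Let $c$ be a comparison, and let $y,y'\in\Delta$ and $z\ge0$ satisfy $y'(E)\ge y(E)-z$ for all $E\in\mathcal U$.

(i) (Cooperativity) $G_c(y')-G_c(y)\ge-Lz$.

(ii) (Transversality) Suppose also that $|G_c(y)|\le2\gamma$ and that, for some $s\ge0$, we have $y'(E)\ge y(E)+s$ for all $E\in\mathcal U$ with $y(E)\in[2\rho,1-2\rho]$. Then $G_c(y')-G_c(y)\ge\kappa s-Lz$.

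Here are the two basic examples. We write $y^\otimes$ for the product of the $N$ marginals of $y$.

**Proposition 2.2** *Suppose that, for each $c$, either $G_c(y)=\int g_c\,dy$ for all $y$, or $G_c(y)=\int g_c\,dy^\otimes$ for all $y$, where $g_c:A\to\mathbb R$ is nondecreasing and never zero. Then Hypothesis 2.1 holds.*

**Proof.** Let $4\gamma$ and $\Gamma$ be the minimum and the maximum of $|g_c(a)|$ over all $c$ and $a$. Set $\zeta=\gamma/(\Gamma|A|)$, $\rho=\zeta/2$, $L=2N\Gamma$ and $\kappa=8\gamma\zeta^N$. If a probability measure $\mu$ satisfies $|\int g_c\,d\mu|\le2\gamma$, then the upset $E_c=\{g_c>0\}$ and its complement both have mass at least $2\gamma/(4\gamma+\Gamma)\ge\gamma/\Gamma$.

In the first case,
$$G_c(y')-G_c(y)=\int_{-\Gamma}^{\Gamma}(y'-y)\{g_c>w\}\,dw .$$
The integrand is at least $-z$. In the situation of (ii) it is at least $s$ for $|w|<4\gamma$, since the set involved is then $E_c$. This gives (i) and (ii).

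In the second case, replace the marginals of $y$ by those of $y'$ one at a time, in any order. By summation by parts, replacing the $j$-th marginal adds a linear combination of the numbers $(y'-y)\{a^j\ge m\}$, $m\ge2$. Its coefficients are averages of $g_c(m,a^{-j})-g_c(m-1,a^{-j})$, so they are nonnegative and their sum is at most $2\Gamma$. This gives (i).

In the situation of (ii), choose $a\notin E_c$ and $\bar a\in E_c$, both of $y^\otimes$-mass at least $\zeta$. Pass from $a\wedge\bar a\notin E_c$ to $a\vee\bar a\in E_c$ one coordinate at a time. Let $j$ be the coordinate at which $g_c$ changes sign, and $m$ the first value of that coordinate at which it is positive. Then $y\{a^j\ge m\}\in[\zeta,1-\zeta]$. If the $j$-th marginal is replaced first, the coefficient of $(y'-y)\{a^j\ge m\}$ is at least $8\gamma\zeta^N$. This gives (ii). ∎

Hypothesis 2.1 is assumed until the end of Section 4, and in the appendix. Multiplying scores and temperatures by a constant, and weakening the other constants, we arrange that
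$$\gamma=1,\qquad L\ge1,\qquad\kappa\le1,\qquad\rho\le 1/(8NL).$$
By (i), each $G_c$ is nondecreasing for $\preceq$ and $L$-Lipschitz for $\|\cdot\|$. Taking $y=y'=\delta_p$, $z=0$ and $s=1$ in (ii) shows that $|G_c(\delta_p)|>2$ for all $p\in A$. Hence $v^i(\cdot,\delta_p)$ has a unique maximizer $\hat p^i$. We call $p$ *strict* if $\hat p=p$.

Let $\mathrm{br}_n(y,\varepsilon)\in A$ be the profile selected by (1) when $x_n=y$ and the shocks are $\varepsilon$. Its law $\Pi_n(y)$ is a product measure. If $\mathrm{br}_{n'}(y',\varepsilon')\not\ge\mathrm{br}_n(y,\varepsilon)$, then some comparison $c=(i,k,l)$ satisfies

$$G_c(y')+\tau^i_{n'}\xi_c(\varepsilon')<0\le G_c(y)+\tau^i_n\xi_c(\varepsilon).\tag{2}$$

In particular, $\mathrm{br}_n(\cdot,\varepsilon)$ is nondecreasing.

If $y(p)\ge1-4N\rho$, each $G_c(y)$ has the sign of $G_c(\delta_p)$ and modulus greater than $1$. Therefore

$$y(p)\ge1-4N\rho\quad\text{and}\quad\max_{c=(i,k,l)}\tau^i_n|\xi_c(\varepsilon)|\le1\quad\Longrightarrow\quad\mathrm{br}_n(y,\varepsilon)=\hat p,\tag{3}$$

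and $\Pi_n(y)(\hat p)\to1$ uniformly over such $y$.

### 2.1 The logarithmic time scale

A *path* is a sequence $(a_n)$ in $A$. It determines $x_n$, $\pi_n=\Pi_n(x_n)$ and $M_n=\sum_{m<n}(\delta_{a_{m+1}}-\pi_m)$. For $t\ge0$, put $n(t)=\lfloor e^t\rfloor$ and
$$X(t)=x_{n(t)},\quad \pi(t)=\pi_{n(t)},\quad \tau^i(t)=\tau^i_{n(t)},\quad Y(t)=\int_0^te^{r-t}\pi(r)\,dr .$$
The function $t\mapsto Y(t)(E)$ is $1$-Lipschitz. For $r\le t$ we have $\log(n(t)/n(r))\le t-r+2e^{-r}$, and so, for some constant $C$,

$$\|X(t)-X(r)\|\le t-r+2e^{-r},\qquad\Big|\log\frac{\tau^i(t)}{\tau^i(r)}\Big|\le C(t-r+e^{-r}).\tag{4}$$

Call a path *regular* if $|M_{n'}(B)-M_n(B)|\le3\sqrt{(n'-n)\log n'}$ for all large $n'$, all $n\le n'$ and all $B\subset A$. By Azuma's inequality and the Borel–Cantelli lemma, almost every path of (1) is regular.

**Convention.** "Late" means larger than a threshold, and $o(\cdot)$ refers to time tending to infinity. Thresholds and rates may depend on the paths under study, but they are uniform in the time shift $h$ over the stated range.

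**Lemma 2.3** *For a regular path, $X(t)-Y(t)\to0$. Moreover, for each $\alpha\in(0,1)$ and $e^{(\alpha-1)t}\le h\le1$,*
$$X(t+h)-X(t)=Y(t+h)-Y(t)+o(h).$$

**Proof.** We have $X(t)-Y(t)=e^{-t}M_{n(t)}+O(e^{-t})$, which tends to $0$. The increment of this quantity between $t$ and $t+h$ is
$$e^{-t-h}(M_{n(t+h)}-M_{n(t)})+(e^{-h}-1)e^{-t}M_{n(t)}+O(e^{-t}).$$
The first term is $O(\sqrt{hte^{-t}})=O(h\sqrt t\,e^{-\alpha t/2})$. All three terms are thus $o(h)$. ∎

### 2.2 Live sets

An upset $E$ is *live* at time $t$ if $X(t)(E)\in[\rho,1-\rho]$. Let $\mathcal L$ be the family of upsets that are live at arbitrarily large times. At late times, only members of $\mathcal L$ are live.

We say that $E$ is *$\eta$-balanced* on an interval if the average of $\pi(\cdot)(E)$ over that interval lies in $[\eta,1-\eta]$. A path *settles* if $x_n\to\delta_p$ and $\pi_n\to\delta_p$ for some strict $p$. Fix
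$$T=\log(4/\rho),\qquad\lambda=\rho/4,\qquad\eta=\rho/(16T),\qquad I_t=[t-T,t-\lambda].$$
The interval $I_t$ has length greater than $1$.

**Lemma 2.4** *There is $\rho_0>0$ such that every regular path has the following properties.*

*(i) If $E$ is live at a late time $t$, then $E$ is $4\eta$-balanced on $I_t$.*

*(ii) If the path does not settle, every late interval of length $1$ contains a time at which some upset is live.*

*(iii) If $E\in\mathcal L$, then $\pi_n(E)\in[\rho_0,1-\rho_0]$ for infinitely many $n$.*

**Proof.** (i) By Lemma 2.3,
$$\rho-o(1)\le Y(t)(E)\le e^{-T}+\lambda+\int_{I_t}\pi(r)(E)\,dr .$$
The integral is therefore at least $\rho/4$. The same holds for the complement of $E$.

(ii) Suppose that no upset is live during a late interval $[t,t+1]$. The jumps of $X$ are small, so each $X(r)(E)$ stays below $\rho$ or stays above $1-\rho$ on this interval. Applying this to the sets $\{a^i\ge k\}$ gives $p\in A$ with $X(r)(p)\ge1-2N\rho$ throughout. By (3) and Lemma 2.3, $X(t+1)(\hat p)\ge1-e^{-1}-o(1)$. Since also $X(t+1)(p)\ge3/4$, we get $\hat p=p$.

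Suppose there is a first time $t'>t$ with $X(t')(p)<1-4N\rho$. Then $\pi(r)(p)\ge1-o(1)$ on $[t,t')$, so $Y(t')(p)\ge1-2N\rho-o(1)$. This contradicts Lemma 2.3. Hence (3) applies at all later times, and the path settles.

(iii) Let $a^*$ be a profile of maximizers of the unperturbed scores at $x_n$. At both $x_n$ and $x_{n+1}$, its scores are within $L/(n+1)$ of the maxima. Since $\inf_n n\tau^i_n>0$ and the shocks have full support, both $\pi_n(a^*)$ and $\pi_{n+1}(a^*)$ are at least some constant $\rho_0\in(0,\eta]$. It is therefore impossible that $\pi_n(E)<\rho_0$ and $\pi_{n+1}(E)>1-\rho_0$. By (i), $\pi_n(E)\ge\eta$ infinitely often and $\pi_n(E)\le1-\eta$ infinitely often. The claim follows. ∎

## 3 Separation of ordered paths

This section is deterministic. Consider two paths with $a_n\le a'_n$ for all $n$. Primes mark the objects attached to the upper path. The words "live" and "balanced", and the family $\mathcal L$, always refer to the lower path. For $E\in\mathcal U$, put
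$$N_E(n)=\#\{m\le n:\ a'_m\in E,\ a_m\notin E\}=n\,(x'_n-x_n)(E),$$
$$D_E(t)=e^t(X'(t)-X(t))(E),\qquad R_E(t)=e^t(Y'(t)-Y(t))(E).$$
Since $\pi_n\preceq\pi'_n$, the function $R_E$ is nondecreasing.

We say that the two paths form an *ordered pair* if, in addition, the lower one is regular and

$$R_E(t)\to\infty\quad\Longrightarrow\quad D_E(t)/R_E(t)\to1\qquad\text{for every }E\in\mathcal U.\tag{5}$$

Finally, define the *height* of a path by $W=\limsup_n\sum_{E\in\mathcal U}x_n(E)$.

**Theorem 3.1** *There exist an integer $K$ and a number $\sigma>0$, independent of the paths, with the following property. If the lower path of an ordered pair does not settle, and $\lim_nN_E(n)\ge K$ for all $E\in\mathcal L$, then $W'\ge W+\sigma$.*

We take $K=\lceil8Le^T/\kappa\rceil$ and fix such a pair for the rest of the section.

### 3.1 Two comparison estimates

A comparison $c$ is *critical* at time $t$ if $|G_c(X(t))|\le1$. The pair has *lead $(h,g)$* at time $t$ if
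$$G_c(X'(t))\ge G_c(X(t+h))+g\qquad\text{for every $c$ critical at $t$}.$$
For late $t$ and $0\le h\le\rho/3$, (4) gives $\|X(t+h)-X(t)\|\le\rho$. Hypothesis 2.1(ii), applied with $y=X(t+h)$, then shows that for $s,z\ge0$,

$$\left.\begin{aligned}(X'(t)-X(t+h))(E)&\ge-z&&\text{for all }E\in\mathcal U\\ (X'(t)-X(t+h))(E)&\ge s&&\text{for all $E$ live at $t$}\end{aligned}\right\}\ \Longrightarrow\ \text{lead }(h,\kappa s-Lz)\text{ at }t.\tag{6}$$

The next two lemmas go in the other direction, from scores to actions. Let $\varepsilon$ be an auxiliary vector with the law of the shocks. Set $b(t,\varepsilon)=\mathrm{br}_{n(t)}(X(t),\varepsilon)$, define $b'$ likewise, and let
$$d^h_E(t)=\mathbb P\big(b'(t,\varepsilon)\in E,\ b(t+h,\varepsilon)\notin E\big).$$
Then $d^0_E(t)=(\pi'(t)-\pi(t))(E)$ and $R_E(t)=\int_0^te^rd^0_E(r)\,dr$.

**Lemma 3.2** *Fix $\beta>0$. If $e^{-t}\le h\le\rho/3$ and the pair has lead $(h,\beta h)$ at $t$, then for all $E\in\mathcal U$,*
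$$(\pi'(t)-\pi(t+h))(E)\ge d^h_E(t)-o(h).$$

**Lemma 3.3** *There is $\kappa_0\in(0,1)$, independent of the paths, such that the following holds for all fixed $\beta>0$ and $\ell\in(0,1]$. Let $J$ be a bounded interval of length at least $\ell$ whose left endpoint $t$ is late. Let*
$$8Le^{-t}\le g\le\ell,\qquad0\le h\le\min(g/\beta,\ \eta\ell/2).$$
*If the upset $E$ is $\eta$-balanced on $J$ and the pair has lead $(h,g)$ throughout $J$, then $\int_Jd^h_E\ge\kappa_0g$.*

Both lemmas are proved in the appendix. It will matter that $\kappa_0$ depends on neither $\beta$ nor $\ell$.

### 3.2 Polynomial growth of the gap

We first show that the gap becomes large enough for Lemma 2.3 to be used.

**Lemma 3.4** *There is $\alpha\in(0,1/2)$ such that $D_E(t)\ge e^{2\alpha t}$ whenever $E$ is live at a late time $t$.*

**Proof.** Let $E$ be live at a late time $t$, and let $D$ be the infimum of $D_F(r)$ over $r\in I_t$ and $F$ live at $r$. By Lemma 2.4(ii) and the assumption on the $N_F$, we have $K\le D\le e^t$. By (6), the pair has lead $(0,\kappa De^{-t})$ on $I_t$. Lemma 2.4(i) and the choice of $K$ allow us to apply Lemma 3.3 with $\ell=1$, which gives
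$$R_E(t)\ge R_E(t-T)+\kappa_0\kappa e^{-T}D .$$
Thus $R_E\to\infty$ for every $E\in\mathcal L$. By (5), $D_E\ge R_E/2$ at late times for these sets. With $\kappa_1=\kappa_0\kappa e^{-T}/2<1$ we obtain, for $E$ live at a late time $t$,

$$R_E(t)\ge R_E(t-T)+\kappa_1\inf\{R_F(r):\ r\in I_t,\ F\text{ live at }r\}.\tag{7}$$

Define $H(t)=\inf\{R_F(r):r\in[t-T,t],\ F\text{ live at }r\}$, and fix a late $t_0$. Then $0<H(t_0)<\infty$. We claim that

$$R_E(r)\ge\kappa_1^\nu H(t_0)\qquad\text{whenever $E$ is live at }r\ge t_0-T.\tag{8}$$

List the members of $\mathcal L$ in the order of their first live time after $t_0-T$. At that time, the $j$-th one satisfies $R_E\ge\kappa_1^jH(t_0)$. Indeed, if the time is at most $t_0$, this follows from the definition of $H$. Otherwise it follows by induction from (7), whose infimum involves only sets that come earlier in the list. Since $R_E$ is nondecreasing, (8) holds.

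Choose an integer $q$ with $q\kappa_1^{\nu+1}\ge2$. For $E\in\mathcal L$, let $t_E^1$ be its first live time in $[t_0,\infty)$, and let $t_E^{j+1}$ be its first live time in $[t^j_E+T,\infty)$. By (7) and (8), $R_E(t^q_E)\ge2H(t_0)$. So the times $r\ge t_0$ at which some live set has $R_E(r)<2H(t_0)$ are covered by $\nu q$ intervals of length $T$.

Each of these meets at most three of the intervals $[t_0+jT,t_0+(j+1)T]$. Hence $H(t_1)\ge2H(t_0)$ for some $t_1\in[t_0+T,\ t_0+(3\nu q+1)T]$. Iterating, and using (8) between the successive times, we see that $R_E(t)$ is bounded below by a growing exponential at the live times of $E$. The lemma follows from $D_E\ge R_E/2$. ∎

### 3.3 Sliding

Lemma 3.4 still allows $X'-X$ to tend to zero. To exclude this, we compare $X'$ with translates of $X$. Fix, in this order,
$$T_1=(3\nu+1)T,\quad s_0=\tfrac18e^{-T_1-T},\quad\kappa_2=\tfrac18\kappa_0\kappa e^{-T},\quad s_*=\kappa_2^{\lceil T_1/\lambda\rceil}s_0,\quad\beta=\tfrac18\kappa s_* .$$
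Choose $S\ge T_1+T$ with $4Le^{-S}\le\kappa s_*$, and an integer $k\ge T$ with $3\eta k\kappa_0\beta\ge1$. Put $\ell=(T-\lambda)/k$ and $\theta=\eta\ell/2\le\rho/3$. None of these constants depends on the paths.

Say that $\mathcal P(h,g)$ holds at $t$ if the pair has both leads $(0,g)$ and $(h,g)$ at $t$.

**Lemma 3.5** *Let $t$ be late and $e^{(\alpha-1)(t-T_1-S)}\le h\le\theta$. If $\mathcal P(h,\beta h)$ holds on $[t-T_1-S,t)$, then $\mathcal P(h,4\beta h)$ holds at $t$. Moreover, $(X'(t)-X(t))(E)\ge s_*h$ for every $E$ live at $t$.*

**Proof.** Throughout, $r\in[t-T_1,t]$ and $h'\in\{0,h\}$. The *margin* of $E$ at $r$ is the smaller of the two numbers $(X'(r)-X(r+h'))(E)$.

*Step 1: a lower bound on margins.* We show that, for every $E\in\mathcal U$,

$$(X'(r)-X(r+h'))(E)\ge\frac12\int_{r-S}^re^{w-r}d^{h'}_E(w)\,dw-2he^{-S}.\tag{9}$$

Put
$$P=\int_{r-S}^re^{w-r}d^0_E(w)\,dw,\qquad V=\int_{r-S}^re^{w-r}(\pi(w+h')-\pi(w))(E)\,dw .$$
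We have $0\le P\le e^{-r}R_E(r)$. It follows that
$$(X'(r)-X(r))(E)\ge(1-o(1))P-o(h).$$
This is given by (5) if $R_E$ is unbounded. If $R_E$ is bounded, it holds because $P=O(e^{-r})=o(h)$.

By the definition of $Y$,
$$V=(Y(r+h')-Y(r))(E)-e^{-S}(Y(r-S+h')-Y(r-S))(E).$$
Hence $|V|\le2h$, and Lemma 2.3 gives $(X(r+h')-X(r))(E)\le V+he^{-S}+o(h)$. The left side of (9) is therefore at least
$$(1-o(1))(P-V)-he^{-S}-o(h).$$
Finally, $P-V\ge\int_{r-S}^re^{w-r}d^{h'}_E(w)\,dw-o(h)$. This is trivial for $h'=0$ and follows from Lemma 3.2 for $h'=h$. So (9) holds. In particular, all margins are at least $-2he^{-S}$.

*Step 2: a set that is live twice has a positive margin.* Suppose that $E$ is live at $r$ and at some $r_0\in[t-T_1,r-T]$. We claim that

$$\int_{r_0-T}^rd^{h'}_E\ge h/2.\tag{10}$$

The interval $I_{r_0}$ lies to the left of $I_r$, and $E$ is $4\eta$-balanced on both. Cut each into $k$ pieces of length $\ell$, and write $q(w)=\pi(w)(E)$. Call a piece *high* if the average of $q$ over it exceeds $1-\eta$, and *low* if that average is less than $\eta$.

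Suppose that one of the two intervals has no high piece, or has no low piece. Then $E$ is $\eta$-balanced on at least $3\eta k$ of its pieces. By Lemma 3.3, each of them contributes at least $\kappa_0\beta h$ to the integral. So (10) follows from the choice of $k$.

Otherwise both intervals have pieces of both kinds. For $h'=h$, take a high piece $J_1\subset I_{r_0}$ and a low piece $J_2\subset I_r$. We have
$$d^h_E(w)\ge\pi'(w)(E)-q(w+h)\ge q(w)-q(w+h).$$
So, for $w_1\in J_1$ and $w_2\in J_2$,
$$\int_{r_0-T}^rd^h_E\ge\int_{w_1}^{w_2}\big(q(w)-q(w+h)\big)dw=\int_0^h\big(q(w_1+u)-q(w_2+u)\big)du .$$
Translating a piece by $u\le h$ changes the average of $q$ by at most $h/\ell\le\eta/2$. Averaging over $w_1$ and $w_2$ thus gives the lower bound $(1-3\eta)h$.

For $h'=0$, take $J_1$ low and $J_2$ high. Lemma 3.2 gives $d^0_E(w)\ge q(w+h)-q(w)-o(h)$, and the same computation gives the lower bound $(1-3\eta)h-o(h)$. This proves (10).

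By (9) and (10), the margin of $E$ at $r$ is at least $2s_0h-2he^{-S}\ge s_0h$.

*Step 3: a window in which Step 2 applies to every live set.* For each upset that is live somewhere in $[t-T_1,t]$, let $t_E$ be its first live time there. Divide $[t-T_1,t]$ into $3\nu+1$ closed intervals of length $T$. One of them, say $[t_1-T,t_1]$, meets none of the intervals $[t_E,t_E+T]$. If $E$ is live at a time $r$ of this window, Step 2 applies with $r_0=t_E$. So all live sets have margin at least $s_0h$ throughout the window.

*Step 4: propagation up to time $t$.* We show by induction on $j\le\lceil T_1/\lambda\rceil$ that, at all times in $[t_1-T,\min(t,t_1+j\lambda)]$, live sets have margin at least $\kappa_2^js_0h$. The case $j=0$ is Step 3.

Assume the statement for some $j<\lceil T_1/\lambda\rceil$, and put $s=\kappa_2^js_0$. By (6) and the choice of $S$, property $\mathcal P(h,\kappa sh/2)$ holds on this interval. Let $E$ be live at a time $r\le t$ with $t_1+j\lambda<r\le t_1+(j+1)\lambda$. Then $I_r$ is contained in the interval already treated. By Lemma 2.4(i), Lemma 3.3 and (9), the margin of $E$ at $r$ is at least
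$$\tfrac14e^{-T}\kappa_0\kappa sh-2he^{-S}\ge\kappa_2sh .$$
This completes the induction.

At time $t$, live sets therefore have margin at least $s_*h$. By (6), $\mathcal P(h,\kappa s_*h/2)$ holds at $t$, and $\kappa s_*/2=4\beta$. ∎

**Proof of Theorem 3.1.** Take $t_0$ late and $h_0=e^{(\alpha-1)t_0}\le\theta$. By Lemma 3.4 and (6), the pair has lead $(0,\kappa e^{(2\alpha-1)r})$ at every $r\ge t_0$. On $[t_0,t_0+T_1+S]$, the ratio $\kappa e^{(2\alpha-1)r}/h_0$ exceeds $3L+\beta$ if $t_0$ is late enough. So, by (4), $\mathcal P(h_0,\beta h_0)$ holds on that interval.

All functions involved are right-continuous step functions. If the property failed later, it would therefore have a first failure time, and Lemma 3.5 excludes this. Hence it holds on $[t_0,\infty)$.

Now suppose that $h\le\theta/2$ and that $\mathcal P(h,\beta h)$ holds at all late times. By Lemma 3.5, so does $\mathcal P(h,4\beta h)$. Put $h_1=(1+\beta/L)h\le2h$. By (4), for late $t$,
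$$|G_c(X(t+h_1))-G_c(X(t+h))|\le2\beta h .$$
Hence $\mathcal P(h_1,\beta h_1)$ holds at all late times.

After finitely many such steps we reach a shift in $(\theta/2,\theta]$. Lemma 3.5 then gives $(X'(r)-X(r))(E)\ge s_*\theta/2$ whenever $E$ is live at a late time $r$.

By Lemma 2.4(ii), every late interval $[t-1,t]$ contains such a time $r$. Since $N_E$ is nondecreasing and $n(r)/n(t)\ge1/3$, the corresponding set satisfies $(X'(t)-X(t))(E)\ge s_*\theta/6$. The other upsets have nonnegative gaps. The theorem follows with $\sigma=s_*\theta/6$. ∎

## 4 Convergence for cooperative scores

**Theorem 4.1** *Assume Hypotheses 1.1 and 2.1.*

*(i) Almost surely, there is a strict profile $p$ such that $x_n\to\delta_p$ and $\Pi_n(x_n)\to\delta_p$.*

*(ii) Every strict profile is the limit with positive probability.*

*(iii) If $\sum_n\mathbb P(\tau^i_n|\varepsilon^i_{n+1}|>s)<\infty$ for all $i$ and all $s>0$, then almost surely $a_n=p$ for all large $n$.*

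**Proof.** (i) Suppose that, with positive probability, the path does not settle. Then there are a family $\mathcal L_0\subset\mathcal U$ and a number $w$ such that the event
$$B=\{\text{the path does not settle},\ \mathcal L=\mathcal L_0,\ w\le W\le w+\sigma/2\}$$
has positive probability. Let $\rho_1=(\rho_0/|A|)^2$, and choose $\zeta>0$ with $(K\nu+2)\zeta<\rho_1^{K\nu}$. By Lévy's zero-one law, there is a finite history $(a_1,\dots,a_{n_0})$ given which $B$ has probability at least $1-\zeta$.

We construct two continuations $(a_n)$ and $(a'_n)$ of this history. List the members of $\mathcal L_0$, each repeated $K$ times, as $E_1,\dots,E_J$, where $J\le K\nu$. The two continuations receive the same shocks, except at up to $J$ stages called *trials*.

Suppose that $j-1<J$ trials have been made by stage $n\ge n_0$, and that $\pi_n(E_j)\in[\rho_0,1-\rho_0]$. Then stage $n+1$ is the $j$-th trial, and the continuations receive independent shocks $\varepsilon$ and $\varepsilon'$. The trial *succeeds* if
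$$a_{n+1}\le a'_{n+1},\qquad a_{n+1}\notin E_j,\qquad a'_{n+1}\in E_j .$$
Each trial is decided before its shocks are drawn. So each continuation has exactly the law of (1) given the history.

If all previous trials have succeeded, then $x_n\preceq x'_n$, because common shocks preserve the order. In that case the $j$-th trial succeeds with conditional probability at least $\rho_1$. To see this, choose $a\notin E_j$ and $\bar a\in E_j$, both of $\pi_n$-mass at least $\rho_0/|A|$. Since $\pi_n$ is a product measure,
$$\pi_n(a\wedge\bar a)\,\pi_n(a\vee\bar a)=\pi_n(a)\,\pi_n(\bar a)\ge\rho_1 .$$
This is the probability that $\mathrm{br}_n(x_n,\varepsilon)=a\wedge\bar a$ and $\mathrm{br}_n(x_n,\varepsilon')=a\vee\bar a$. On that event $a'_{n+1}\ge a\vee\bar a$, and the trial succeeds.

By Lemma 2.4(iii), all $J$ trials take place almost surely on the event that $(a_n)$ belongs to $B$. The probability $P_j$ that the first $j$ trials take place and succeed therefore satisfies $P_j\ge\rho_1(P_{j-1}-\zeta)$. Hence $P_J\ge\rho_1^J-J\zeta>2\zeta$. So, with positive probability, all trials succeed and both paths belong to $B$.

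On this event, $a_n\le a'_n$ for all $n$, and $\lim_nN_E(n)\ge K$ for all $E\in\mathcal L$. To check (5), we use Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991, Theorem 12.15). It states that the number of occurrences in an adapted sequence of events is almost surely asymptotic to the sum of their one-step conditional probabilities, whenever that sum diverges. Here the conditional probability of $\{a'_{m+1}\in E,\ a_{m+1}\notin E\}$ equals $(\pi'_m-\pi_m)(E)$ at all but finitely many stages. The sum of these numbers over $m<n(t)$ is $R_E(t)+O(1)$, so (5) holds almost surely.

Theorem 3.1 now gives $W'\ge W+\sigma$. This is impossible, since both heights lie in $[w,w+\sigma/2]$.

(ii) Let $p$ be strict. By (3), we can choose $n_0\ge1/(N\rho)$ such that $\Pi_n(y)(p)\ge1-N\rho$ whenever $n\ge n_0$ and $y(p)\ge1-4N\rho$. With positive probability, $a_2=\dots=a_{n_0}=p$. Given this, Azuma's inequality shows that, if $n_0$ is large, then with positive probability
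$$M_n(p)-M_{n_0}(p)\ge-N\rho\,n\qquad\text{for all }n\ge n_0 .$$
On this event, induction gives $x_n(p)\ge1-3N\rho$ for all $n\ge n_0$. The limit in (i) is then $\delta_p$.

(iii) This follows from (i), (3) and the Borel–Cantelli lemma. ∎

## 5 Learning in supermodular games

### 5.1 Vanishingly smooth fictitious play

Consider an $N$-player game with action sets $A^i$ and payoff functions $u^i:A\to\mathbb R$.

**Definition 5.1** The game is *supermodular* if, for every comparison $c=(i,k,l)$, the function
$$g_c(a)=u^i(l,a^{-i})-u^i(k,a^{-i})$$
is nondecreasing. It has *no ties* if these functions never vanish.

For example, let $\phi^i$ be arbitrary cost functions and let $w_{ij}\ge0$. The network game and the minimum effort game,
$$u^i(a)=\sum_{j\ne i}w_{ij}a^ia^j-\phi^i(a^i)\qquad\text{and}\qquad u^i(a)=\min_ja^j-\phi^i(a^i),$$
are supermodular. The matrix $(w_{ij})$ need not be symmetric or irreducible. Both games have no ties when the costs lie outside a finite union of hyperplanes.

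Player $i$ follows *vanishingly smooth fictitious play* if she uses rule (1) with one of the scores
$$v^i(k,x)=\int u^i(k,a^{-i})\,x^\otimes(da)\qquad\text{or}\qquad v^i(k,x)=\int u^i(k,a^{-i})\,x(da).$$
The first treats the opponents as independent, as in Hofbauer and Sandholm (2002) and Benaïm and Faure (2012). The second is the average payoff that action $k$ would have earned so far, as in follow-the-perturbed-leader. Different players may make different choices.

**Theorem 5.2** *Consider a finite supermodular game with totally ordered action sets and no ties. Suppose that every player follows vanishingly smooth fictitious play, and that Hypothesis 1.1 holds. Then, from any initial profile, the empirical frequencies and the mixed actions converge almost surely to the same pure Nash equilibrium. Each pure Nash equilibrium is the limit with positive probability.*

**Proof.** Hypothesis 2.1 holds by Proposition 2.2. Since there are no ties, the strict profiles are exactly the pure Nash equilibria. Apply Theorem 4.1. ∎

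### 5.2 Exponential weights

**Corollary 5.3** *In a game as in Theorem 5.2, let the players randomize independently, player $i$ choosing action $k$ at stage $n+1$ with probability proportional to*
$$\omega^i(k)\exp\Big(\mu^in^{-b_i}\sum_{m=1}^nu^i(k,a^{-i}_m)\Big),$$
*where $\omega^i(k)>0$, $\mu^i>0$ and $0\le b_i<1$. Then, almost surely, a single pure Nash equilibrium is played at all large stages. In particular, each player's cumulative regret is almost surely bounded above.*

**Proof.** This is rule (1) with the second score, with $\tau^i_n=n^{b_i-1}/\mu^i$, and with shocks equal to $\log\omega^i(k)$ plus independent standard Gumbel variables. These shocks have exponential tails, so Theorem 4.1(iii) applies. Cumulative regret stops increasing once play stays at the equilibrium. ∎

No smallness of the learning rates is required. For $0<b_i<1$, these rules also have vanishing average regret against arbitrary opponents.

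### 5.3 On the assumptions

The absence of ties cannot simply be dropped: if all payoffs are constant, the players randomize forever.

The range $b\le1$ for the schedules $\tau^i_n=n^{-b}$ cannot be enlarged either. This is shown by a variant of the miscoordination example of Fudenberg and Kreps (1993). Take two players $i=1,2$ with three actions each, and
$$u^i(1,\cdot)=(0,0,0),\qquad u^i(2,\cdot)=(-2,\,2,\,2i+1),\qquad u^i(3,\cdot)=u^i(2,\cdot)-6,$$
where the first argument is the player's own action. The game is supermodular and has no ties. Use Gumbel shocks, $b>1$ and $a_1=(3,3)$.

With positive probability, $a_2=a_3=(1,1)$. The cumulative advantages of action $2$ over action $1$ are then $(-1,1)$. Exact best replies now alternate between $(1,2)$ and $(2,1)$, and the advantages alternate between $(-1,1)$ and $(1,-1)$. The probability of departing from this pattern at stage $n+1$ is less than $1$ and at most $4\exp(-n^{b-1})$. These bounds are summable, so with positive probability the players miscoordinate forever.

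## 6 Appendix

### 6.1 Proof of Lemma 3.2

We have
$$(\pi'(t)-\pi(t+h))(E)\ge d^h_E(t)-\mathbb P\big(b'(t,\varepsilon)\not\ge b(t+h,\varepsilon)\big).$$
Fix $c=(i,k,l)$. Write $\xi=\xi_c(\varepsilon)$, $\tau=\tau^i(t)$, $\tilde\tau=\tau^i(t+h)$ and
$$G=G_c(X(t)),\qquad\tilde G=G_c(X(t+h)),\qquad G'=G_c(X'(t)).$$
By (2), it suffices to show that the event

$$G'+\tau\xi<0\le\tilde G+\tilde\tau\xi\tag{11}$$

has probability $o(h)$. By (4), $|\log(\tilde\tau/\tau)|=O(h)$ and $|\tilde G-G|\le3Lh\le1/8$.

Let $\varphi$ be the density of $\xi$. If $s_1$ and $s_2$ are nonzero and have the same sign, then

$$\mathbb P\big(\xi\text{ lies between $s_1$ and $s_2$},\ |\xi|\ge R\big)\le\Big|\log\frac{s_1}{s_2}\Big|\ \sup_{|s|\ge R}|s|\varphi(s).\tag{12}$$

Suppose that $c$ is critical at $t$, so that $G'\ge\tilde G+\beta h$. Then (11) implies
$$-\tilde G/\tilde\tau\le\xi<-\tilde G/\tau\qquad\text{and}\qquad(\tilde\tau-\tau)\xi>\beta h .$$
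The first condition is impossible if $\tilde G=0$. The second forces $|\xi|$ to be at least a constant multiple of $1/\tau$, which tends to infinity. By (12) and Hypothesis 1.1(i), the probability is $o(h)$.

Suppose that $c$ is not critical, so that $|G|>1$. Since $G'\ge G$, (11) implies $-\tilde G/\tilde\tau\le\xi<-G/\tau$. These endpoints have the same sign, their moduli tend to infinity, and the logarithm of their ratio is $O(h)$. Again (12) gives $o(h)$. ∎

### 6.2 Proof of Lemma 3.3

We use a standard weak form of the isoperimetric inequality in a cube.

**Lemma 6.1** *Let $B\subset[0,1]^d$ have Lebesgue measure in $[v,1-v]$, where $v>0$, and let $0<\omega\le1$. Let $B_\omega$ be the open $\omega$-neighborhood of $B$ in the cube, for the sup norm. Then $|B_\omega\setminus B|\ge v^2\omega/d$.*

**Proof.** We may assume that $|B_\omega\setminus B|\le v/2$. The Lipschitz function $\psi=(1-\operatorname{dist}(\cdot,B)/\omega)^+$ equals $1$ on $B$ and vanishes on a set of measure at least $v/2$. Its partial derivatives are bounded by $1/\omega$ and vanish almost everywhere outside $B_\omega\setminus B$. Changing one coordinate at a time,
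$$v^2\le\iint|\psi(z)-\psi(z')|\,dz\,dz'\le\sum_{j=1}^d\int|\partial_j\psi|\le\frac d\omega\,|B_\omega\setminus B| .\qquad∎$$

We apply this lemma jointly in time and in the shocks. Let $d-1=\sum_im^i$, and choose a cube $Q=[-R,R]^{d-1}$ with $\mathbb P(\varepsilon\notin Q)\le\eta/4$. On $Q$, the joint density of the shocks lies between two positive constants $f_-$ and $f_+$. Identify $J\times Q$ with $[0,1]^d$ by rescaling each coordinate, and put
$$B=\{(r,\varepsilon)\in J\times Q:\ b(r+h,\varepsilon)\in E\}.$$
Since $h\le\eta|J|/2$, the average of $\pi(r+h)(E)$ over $r\in J$ lies in $[\eta/2,1-\eta/2]$. So $B$ and its complement both have normalized measure at least $v=\eta/(4f_+|Q|)$.

Let $\omega=g/(4L|J|)\le1$. We claim that $b'(r,\varepsilon)\in E$ for every $(r,\varepsilon)\in B_\omega$. Choose $(r_1,\varepsilon_1)\in B$ with
$$|r-r_1|\le g/(4L),\qquad|\varepsilon-\varepsilon_1|_\infty\le2R\omega .$$
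It is enough to show that $b'(r,\varepsilon)\ge b(r_1+h,\varepsilon_1)$. If this fails, (2) gives a comparison $c=(i,k,l)$ with

$$G_c(X'(r))+\tau^i(r)\xi_c(\varepsilon)<0\le G_c(X(r_1+h))+\tau^i(r_1+h)\xi_c(\varepsilon_1).\tag{13}$$

Both shock terms in (13) are $o(1)$. By (4), their difference is at most a constant times $\tau^i(r)(g+h+e^{-t}+g/\ell)$. This is $o(g)$, since $h\le g/\beta$ and $e^{-t}\le g$. Also by (4), and because $g\ge8Le^{-t}$,
$$|G_c(X(r_1+h))-G_c(X(r+h))|\le g/2,\qquad|G_c(X(r+h))-G_c(X(r))|\le1/8 .$$

The left inequality of (13) gives $G_c(X(r))\le G_c(X'(r))\le o(1)$. The right one gives $G_c(X(r))\ge-5/8-o(1)$. Thus $c$ is critical at $r$, and the lead yields
$$G_c(X'(r))\ge G_c(X(r+h))+g\ge G_c(X(r_1+h))+g/2 .$$
For late $t$ this contradicts (13), which proves the claim.

Every point of $B_\omega\setminus B$ therefore satisfies $b'(r,\varepsilon)\in E$ and $b(r+h,\varepsilon)\notin E$. By Lemma 6.1,
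$$\int_Jd^h_E\ge f_-\,|Q|\,|J|\,\frac{v^2\omega}d=\frac{f_-|Q|v^2}{4Ld}\,g .$$
The constant on the right depends neither on the paths nor on $\beta$ or $\ell$. ∎

## References

Benaïm, M. and Faure, M. (2012). Stochastic approximation, cooperative dynamics and supermodular games. *Ann. Appl. Probab.* 22, 2133–2164. arXiv:1001.4871.

Benaïm, M. and Faure, M. (2013). Consistency of vanishingly smooth fictitious play. *Math. Oper. Res.* 38, 437–450. arXiv:1105.1690.

Benaïm, M., Hofbauer, J. and Sorin, S. (2005). Stochastic approximations and differential inclusions. *SIAM J. Control Optim.* 44, 328–348.

Berestycki, H. and Nirenberg, L. (1991). On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.* 22, 1–37.

Berger, U. (2007). Two more classes of games with the continuous-time fictitious play property. *Games Econom. Behav.* 60, 247–261.

Berger, U. (2009). The convergence of fictitious play in games with strategic complementarities: a comment. MPRA Paper 20241.

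Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Cohen, J., Héliou, A. and Mertikopoulos, P. (2016). Exponentially fast convergence to (strict) equilibrium via hedging. arXiv:1607.08863.

d'Andrea, M., Gensbittel, F. and Renault, J. (2024). Games played by exponential weights algorithms. arXiv:2407.06676.

Fudenberg, D. and Kreps, D. (1993). Learning mixed equilibria. *Games Econom. Behav.* 5, 320–367.

Ghosh, A. (2026). Continuous best-response dynamics in concave games. arXiv:2612.39751.

Giannou, A., Vlatakis-Gkaragkounis, E.-V. and Mertikopoulos, P. (2021). Survival of the strictest: stable and unstable equilibria under regularized learning with partial information. arXiv:2101.04667.

Hill, B., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Ann. Probab.* 8, 214–226.

Hirsch, M. W. (1985). Systems of differential equations that are competitive or cooperative II: convergence almost everywhere. *SIAM J. Math. Anal.* 16, 423–439.

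Hofbauer, J. and Sandholm, W. H. (2002). On the global convergence of stochastic fictitious play. *Econometrica* 70, 2265–2294.

Krishna, V. (1992). Learning in games with strategic complementarities. Harvard Business School Working Paper 92-073.

Milgrom, P. and Roberts, J. (1990). Rationalizability, learning, and equilibrium in games with strategic complementarities. *Econometrica* 58, 1255–1277.

Williams, D. (1991). *Probability with Martingales*. Cambridge University Press.
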